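# Gradient Descent with Predetermined Step-Sizes Matches Lanczos for Eigenvector Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian gradient descent is known to find a leading eigenvector of a symmetric $n\times n$ matrix in $O(\kappa\log\frac n\epsilon)$ iterations, where $\kappa$ is the width of the spectrum divided by the generalized eigengap. The Lanczos algorithm replaces $\kappa$ by $\sqrt\kappa$. We show that step-sizes alone remove this difference in the worst case, including the leading constant. Our step-sizes are positive and fixed before the run, and no momentum is used. Without knowing the eigengap, the solver reaches any fixed accuracy from a random start in $(\frac14+o(1))\sqrt{\kappa+1}\,\log n$ iterations, and a prescribed accuracy $\epsilon$ in $O(\sqrt\kappa\log\frac n\epsilon)$ iterations. With a known eigengap the count is $(\frac14+o(1))\sqrt{\kappa+1}\,\log\frac n\epsilon$. We also prove the corresponding gap-free bound. No step-size rule, adaptive or not, can improve the constant $\frac14$. The analysis rests on a family of smoothed log principal angles that even very long steps can barely increase.

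## 1 Introduction

The leading eigenvectors of a real symmetric matrix $\mathbf A\in\mathbb R^{n\times n}$ are the solutions of

$$\min_{\|\mathbf x\|_2=1} f(\mathbf x)=-\mathbf x^\top\mathbf A\mathbf x. \tag{1}$$

One of the simplest solvers for this non-convex problem is Riemannian gradient descent with the normalization retraction:

$$\mathbf x_{t+1}=\frac{\mathbf x_t+\alpha_{t+1}(\mathbf I-\mathbf x_t\mathbf x_t^\top)\mathbf A\mathbf x_t}{\|\mathbf x_t+\alpha_{t+1}(\mathbf I-\mathbf x_t\mathbf x_t^\top)\mathbf A\mathbf x_t\|_2}. \tag{2}$$

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues, $p<n$ the multiplicity of $\lambda_1$, and $\Delta_p=\lambda_p-\lambda_{p+1}$ the generalized eigengap. For constant and diminishing step-sizes, Xu, Cao and Gao obtained the global rate $O(\min\{(\lambda_1/\Delta_p)^2\log\frac1\epsilon,\frac1\epsilon\})$ and asked for a solver of this type that matches Lanczos [Xu *et al.*, 2018]. Write $\kappa=L/\Delta_p$, where $L\ge\lambda_1-\lambda_n$ is a known bound. The rate was later improved to $O(\kappa\log\frac n\epsilon)$, which is tight for constant step-sizes [Ding *et al.*, 2020; Xu and Li, 2021].

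We show that (2) itself matches Lanczos, with step-sizes that are still fixed in advance. Each step multiplies the iterate by a linear polynomial in $\mathbf A$, so Chebyshev step-sizes are a natural choice. However, the root of this polynomial moves with the Rayleigh quotient. The movement can spoil the cancellations on which long steps depend, and a predetermined schedule cannot react to it.

We turn this movement to our advantage. While the Rayleigh quotient stagnates, it places a fixed Chebyshev pattern exactly where the fastest escape requires. When it improves abruptly, the pattern may fail, but we prove that such failures are rare and cheap to repair. Our contributions are as follows.

- One predetermined schedule attains the Lanczos term $\frac14\sqrt\kappa\log n$ for all large $\kappa$ at once, and the complexity $O(\sqrt\kappa\log\frac n\epsilon)$ overall. The same schedule attains the gap-free Lanczos bound.
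- Given the eigengap, a predetermined schedule attains the constant $\frac14$ on the whole of $\log\frac n\epsilon$. A classical argument shows that this is optimal.
- We extend the potential of [Xu *et al.*, 2018] to a two-parameter family that is almost monotone under arbitrary positive step-sizes.

## 2 Related Work

The closest results are [Ding *et al.*, 2020] and [Xu and Li, 2021]. The latter also proves the gap-free rate $O(\frac1\epsilon\log\frac n\epsilon)$, and treats (2) as a product of linear factors, as we do. Later analyses use convexity-like properties [Alimisis and Vandereycken, 2024; Wang *et al.*, 2026] or large adaptive steps [Lu *et al.*, 2026]. Their gap-dependent bounds are not accelerated. We know of no earlier global $\sqrt\kappa$ bound for (2) with predetermined step-sizes.

Acceleration has so far come from other solvers. From a random start, Lanczos reaches relative eigenvalue error $\epsilon$ in about $\frac{\log n}{4\sqrt\epsilon}$ iterations [Kuczyński and Woźniakowski, 1992]. The order $\sqrt\kappa\log n$ is necessary for matrix-vector algorithms in high dimension [Simchowitz *et al.*, 2018]. The Riemannian momentum method of [Alimisis *et al.*, 2024] is accelerated, given the gap and a start close to the solution. Chebyshev filters whose interval is explicitly reset from Rayleigh quotients go back to [Rutishauser, 1969]. In our setting, a similar adjustment has to come from the dynamics of (2) alone.

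Chebyshev step-sizes for convex quadratics are due to [Young, 1953], and their ordering is studied in [Agarwal *et al.*, 2021]. On general smooth strongly convex functions, predetermined steps accelerate partially [Altschuler and Parrilo, 2023] but cannot reach the square-root rate [Jeong and Hong, 2026]. Park *et al.* [2025] extend the partial acceleration to manifolds under convexity assumptions that (1) violates, and test it on (1) numerically.

## 3 Analysis of Gradient Descent

We first define the potentials and the schedule. We then state the theorems and lemmas, prove the main theorem, and finally prove the lemmas. Arithmetic is exact, and all constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

### 3.1 Notions and Notations

Let $\mathbf v_1,\dots,\mathbf v_n$ be orthonormal eigenvectors, let $\mathbf V_p=[\mathbf v_1,\dots,\mathbf v_p]$, and let $\theta(\mathbf x)$ be the angle between $\mathbf x$ and $\mathrm{span}(\mathbf V_p)$. Following [Xu *et al.*, 2018], we measure accuracy by

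$$\psi(\mathbf x)=-2\log\|\mathbf V_p^\top\mathbf x\|_2=\log(1+\tan^2\theta(\mathbf x)).$$

Assume $\psi(\mathbf x_0)<\infty$ and write $\alpha_t=h_t/L$ with $h_t>0$. Put

$$\delta_i=\frac{\lambda_1-\lambda_i}{L}\in[0,1],\qquad w_{t,i}=(\mathbf v_i^\top\mathbf x_t)^2,\qquad r_t=\sum_i\delta_iw_{t,i}=\frac{\lambda_1-\mathbf x_t^\top\mathbf A\mathbf x_t}{L}.$$

The *record* is $\underline r_t=\min_{\tau\le t}r_\tau$. The *node* of the step from $\mathbf x_t$ is $s_t=r_t+1/h_{t+1}$. By (2), up to a factor independent of $i$,

$$w_{t+1,i}\propto(s_t-\delta_i)^2\,w_{t,i}. \tag{3}$$

**Potentials.** Given a *level* $b\ge0$, call the index $i$ *low* if $\delta_i\le b$ and *high* otherwise. The total low weight is always positive, because $s_t>0$. For $S\ge0$ define

$$u^b_{t,i}=\frac{w_{t,i}}{\sum_{l\ \mathrm{low}}w_{t,l}},\qquad \Psi_{b,S}(\mathbf x_t)=\log\Big(1+\sum_{i\ \mathrm{high}}\frac{u^b_{t,i}}{1+S(\delta_i-b)}\Big)\ge0.$$

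Thus $\Psi_{0,0}=\psi$, and $\Psi_{b,S}$ is nonincreasing in $S$. We abbreviate $z_{t,i}=u^0_{t,i}$, so that

$$\sum_iz_{t,i}=e^{\psi(\mathbf x_t)},\qquad z_{t+1,i}=(1-\delta_i/s_t)^2z_{t,i}.$$

Termwise comparison, Markov's inequality and Jensen's inequality give, respectively,

$$\Psi_{b,S}\le\Psi_{b,S'}+\log(S'/S)\quad(0<S\le S'), \tag{4}$$

$$\Psi_{b,0}(\mathbf x_t)\le\log\frac b{b-r_t}\quad(b>r_t), \tag{5}$$

$$\psi(\mathbf x_t)\le\Psi_{0,S}(\mathbf x_t)+\log(1+Sr_t). \tag{6}$$

If $s_t>b$, every low index has $(s_t-\delta_l)^2\ge(s_t-b)^2$. In that case (3) gives

$$u^b_{t+1,i}\le\Big(1-\frac{\delta_i-b}{s_t-b}\Big)^2u^b_{t,i}. \tag{7}$$

**Blocks and ramps.** With a *scale* $j\in\{0,1,\dots\}$ we associate

$$a=4^{-j},\qquad M=\max\{2,2^{j-1}\},\qquad d_k=\sin^2\frac{k\pi}{2M}\quad(1\le k\le M).$$

The *block* $\mathcal B_j$ consists of the $M-1$ values

$$h=\frac1{d_k+a},\qquad k=M,M-1,\dots,2,$$

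in this order. Since $d_k\ge k^2/M^2$, they sum to $O(4^j)$.

For an integer $H\ge1$, the *ramp* $\mathcal R(0,H)$ is empty, and

$$\mathcal R(j,H)=\mathcal R(j-1,H+2)\text{ followed by }200(H+2)\text{ copies of }\mathcal B_{j-1}.$$

So $\mathcal R(j,H)$ contains $200(H+2i)$ copies of $\mathcal B_{j-i}$ for $1\le i\le j$. It has $O(2^jH)$ steps, whose values sum to $O(4^jH)$.

**The schedule.** Given $K$ and $G=2^g$, let $H=\lceil K/G^7\rceil$ and $\bar K=G^7H$. The schedule consists of *epochs* $j=2,3,\dots$. Epoch $j$ contains

1. the *opening* $\mathcal R(\max\{j-2g,0\},2\bar K)$, and then
2. $G^5$ *rounds*, each made of $\mathcal R(j,H)$ followed by a *run* of $GH$ copies of $\mathcal B_j$.

### 3.2 Main Results

**Theorem 1.** *For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. For every $K\ge C_\gamma$ there is a positive sequence $(h_t)$, depending only on $\gamma$ and $K$, such that for every $\mathbf A$, every $L\ge\lambda_1-\lambda_n$ and every $\mathbf x_0$ with $\psi(\mathbf x_0)\le K$, the solver (2) with $\alpha_t=h_t/L$ satisfies:*

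- *I) for every $\epsilon\in(0,1]$, we have $\lambda_1-\mathbf x_t^\top\mathbf A\mathbf x_t\le\epsilon L$ for some*
$$t\le\frac{1+\gamma}4\,K\sqrt{1+1/\epsilon}\,;$$
- *II) $\psi(\mathbf x_t)\le e^{-K/C_\gamma}$ for all*
$$t\ge\frac{1+\gamma}4\,K\sqrt{1+L/\Delta_p}\,.$$

*If a bound $0<\Delta\le\Delta_p$ is known, there is a positive sequence, depending only on $\gamma$, $K$ and $\Delta/L$, such that*

- *III) for every $\epsilon\in(0,1]$, we have $\psi(\mathbf x_t)\le\epsilon$ for all*
$$t\ge\frac{1+\gamma}4\Big(K+\log\frac1\epsilon\Big)\sqrt{1+L/\Delta}\,.$$

A uniformly random start has $\psi(\mathbf x_0)\le\log(n/\zeta^2)$ with probability at least $1-\zeta$ (Lemma 7). Taking $K=\max\{\log(n/\zeta^2),\,C_\gamma\log(e/\epsilon)\}$ in II therefore gives accuracy $\epsilon$ after

$$\frac{1+\gamma}4\sqrt{\kappa+1}\,\max\Big\{\log\frac n{\zeta^2},\ C_\gamma\log\frac e\epsilon\Big\}$$

iterations, with no knowledge of the gap. The next theorem, proved in Section 4, shows that $\frac14$ cannot be lowered.

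**Theorem 2.** *Let $\kappa>1$, $T\ge1$ and $n\ge1000T^2$. There is a matrix with $p=1$ and $(\lambda_1-\lambda_n)/\Delta_1=\kappa$ such that, with probability at least $0.9$ over a uniformly random start, every choice of real step-sizes gives*

$$\tan^2\theta(\mathbf x_t)\ge\frac n{54T}\exp\Big(-\frac{4T}{\sqrt{\kappa-1}}\Big)\qquad\text{for all }t\le T.$$

Theorem 1 rests on the following lemmas. The first places no upper limit on the step-size.

**Lemma 3.** *If $S>0$ and $s_t>b$, then $\Psi_{b,S}(\mathbf x_{t+1})\le\Psi_{b,S}(\mathbf x_t)+\frac2{S(s_t-b)}$.*

**Lemma 4.** *Fix a scale. Let $\sigma_k\in[d_k,d_k+3a]$ for $2\le k\le M$, and let $q_m(y)=\prod_{k=m}^M(1-y/\sigma_k)$. Then $|q_m|\le1$ on $[0,1]$ for $2\le m\le M$, and $q_2^2\le e^{-1/100}$ on $[a/4,1]$.*

**Lemma 5.** *Fix a scale $j\ge2$ and $\epsilon\in(0,1]$ with $U=M\sqrt\epsilon\ge1$. Then*

$$2\sum_{k=2}^M\log\frac{d_k+\epsilon}{d_k+5a}\ge4M\sqrt{\frac\epsilon{1+\epsilon}}-8-6\log U.$$

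**Lemma 6.** *Let $b\ge0$, $j\ge0$, $a=4^{-j}$, and let $H\ge1$ be any integer. Suppose the solver executes $\mathcal R(j,H)$ from time $t_0$ to $t_1$, and then zero or more copies of $\mathcal B_j$ until time $t_2$. Assume that $\Psi_{b,4^j}(\mathbf x_{t_0})\le H$ and that $r_t\ge b-a$ on $[t_0,t_2]$. Then:*

- *(a) $u^b_{t,i}\le u^b_{t_0,i}$ for all high $i$ and $t\in[t_0,t_2]$;*
- *(b) $u^b_{t,i}\le e^{-2H}\big(1+\frac{\delta_i-b}a\big)^{-2}u^b_{t_0,i}$ if $\delta_i>b+a$ and $t\in[t_1,t_2]$;*
- *(c) $r_t\le b+2a$ on $[t_1,t_2]$. Consequently, the step with index $k$ in each copy of $\mathcal B_j$ has $s_t-b\in[d_k,d_k+3a]$.*

For $b=0$, the assumption $r_t\ge b-a$ always holds.

**Lemma 7.** *If $\mathbf x_0$ is uniform on the sphere and $\zeta\in(0,1)$, then $\psi(\mathbf x_0)\le\log(n/\zeta^2)$ with probability at least $1-\zeta$.*

#### Proof of Theorem 1

*Proof.* It suffices to prove the claims with $1+O(\gamma)$ in place of $1+\gamma$. Fix $G=2^g$ so large that $\eta=G^{-1/2}\log G$ is at most a sufficiently small absolute multiple of $\gamma$. In particular $G\ge2/\gamma$. Then fix $C_\gamma\ge G^7$ so large that $K\ge C_\gamma$ implies

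$$H\ge4\log\bar K. \tag{8}$$

Note that $G^7\le K\le\bar K\le2K$.

Put $\Lambda_j=2^{j-1}\bar K/G$ and $S_j=4^j\bar K$. The runs of epoch $j$ have total length between $\Lambda_j/2$ and $\Lambda_j$. Its opening and ramps have total length $O(\Lambda_j/G)$. The values $h_t$ up to the end of epoch $j$ sum to $O(4^jG^6H)\le S_j/2$. Since $s_t\ge1/h_{t+1}$, Lemma 3 gives

$$\Psi_{0,S_j}(\mathbf x_t)\le\psi(\mathbf x_\tau)+1\qquad\text{whenever }\tau\le t\le\text{the end of epoch }j. \tag{9}$$

I) *Step 1: the opening bounds the record.* Let $j>2g$. By (4), (8) and (9), at the start of epoch $j$,

$$\Psi_{0,4^{j-2g}}\le K+1+\log(G^4\bar K)\le2\bar K.$$

Apply Lemma 6(c) to the opening, with $b=0$. From the end of the opening onward,

$$\underline r_t\le2G^4a,\qquad a=4^{-j}. \tag{10}$$

For $j\le2g$, this holds because $r_t\le1$.

*Step 2: almost every round returns to the record and stays there.* Consider a round of epoch $j$, with its ramp on $[t_0,t_1]$ and its run on $[t_1,t_2]$. Call it *quiet* if $\underline r_{t_2}\ge\underline r_{t_0}-a/2$. By (10), at most $4G^4$ of the $G^5$ rounds of the epoch are not quiet.

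For a quiet round, choose $\tau\le t_0$ with $r_\tau=\underline r_{t_0}$, and set $b=r_\tau+1/S_j$. For $\tau\le t<t_0$ we have $r_t\ge r_\tau$ and $h_{t+1}\le S_j/2$, so

$$s_t-b\ge\frac1{h_{t+1}}-\frac1{S_j}\ge\frac1{2h_{t+1}}.$$

By Lemma 3, $\Psi_{b,S_j}$ grows by at most $2$ between $\tau$ and $t_0$. Together with (4), (5), (8) and (10), this gives

$$\Psi_{b,4^j}(\mathbf x_{t_0})\le\log(bS_j)+2+\log\bar K\le\log(1+2G^4\bar K)+2+\log\bar K\le H.$$

Quietness gives $r_t\ge b-1/S_j-a/2\ge b-a$ on $[t_0,t_2]$. Hence Lemma 6 applies. Throughout the run,

$$b-a\le r_t\le b+2a\le5G^4a,\qquad s_t-b\in[d_k,d_k+3a]. \tag{11}$$

*Step 3: a quiet run progresses at the Chebyshev rate.* Suppose in addition that $\underline r_{t_0}>\epsilon$ and $U=M\sqrt\epsilon\ge1$. Then $b>\epsilon\ge4a$. If $b-2a\le\delta_i\le b$, each step of the run satisfies

$$0<1-\frac{\delta_i}{s_t}\le\frac{d_k+5a}{d_k+\epsilon}.$$

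If $\delta_i>b$, write

$$1-\frac{\delta_i}{s_t}=\frac{s_t-b}{s_t}\Big(1-\frac{\delta_i-b}{s_t-b}\Big). \tag{12}$$

The first factor obeys the same bound. By Lemma 4, the product of the second factors over a block has modulus at most one. Put $\mu=\sqrt{\epsilon/(1+\epsilon)}$. Lemma 5 now gives

$$z_{t_2,i}\le e^{-\Gamma}z_{t_1,i}\quad\text{whenever }\delta_i\ge b-2a,\qquad\text{where }\Gamma=GH(4M\mu-8-6\log U).$$

We use $r_{t_2}\ge b-a$, discard negative terms, and use $b\ge2a$, to obtain

$$a\,e^{\psi(\mathbf x_{t_2})}\le\sum_i(\delta_i-b+2a)z_{t_2,i}\le e^{-\Gamma}\sum_i\delta_iz_{t_1,i}=e^{-\Gamma}r_{t_1}e^{\psi(\mathbf x_{t_1})}.$$

By (6) and (11), for every $S\ge0$,

$$\Psi_{0,S}(\mathbf x_{t_2})\le\Psi_{0,S}(\mathbf x_{t_1})-\Gamma+\log(5G^4)+\log(1+5G^4aS). \tag{13}$$

*Step 4: summation.* Let $T=\lfloor(1+\gamma)K/(4\mu)\rfloor=\Theta(K/\sqrt\epsilon)$, and let $J$ be the epoch containing step $T$. Epoch $2$ has length $O(K/G)<T$, so $J\ge3$. The bounds on epoch lengths then give $\Lambda_J=\Theta(T)$, that is,

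$$2^J\sqrt\epsilon=\Theta(G). \tag{14}$$

Suppose, for a contradiction, that $\underline r_T>\epsilon$. Call a round *useful* if it is quiet, ends by time $T$, and lies in an epoch $j\ge J-g/2$. Among the first $T$ steps, those outside the runs of useful rounds are:

- $O(T/\sqrt G)$ steps in epochs $j<J-g/2$;
- $O(T/G)$ steps in openings and ramps;
- $O(T/G)$ steps in rounds that are not quiet or not finished.

So the useful runs have total length at least $(1-O(\eta))T$.

Take $S=S_J$. In a useful round, (14) gives $U=\Omega(\sqrt G)$ and $U=O(G)$. Also $M\mu\ge U/\sqrt2$. Hence $\Gamma\ge4\mu GHM(1-O(\eta))$. Since $aS\le G\bar K$, the two logarithms in (13) sum to at most $H$ by (8), and $H=O(\Gamma/G)$. A run has fewer than $GHM$ steps. So every useful run lowers $\Psi_{0,S}$ by at least $4\mu(1-O(\eta))$ times its length.

By Lemma 3, all other steps together raise $\Psi_{0,S}$ by at most $1$. Therefore

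$$0\le\Psi_{0,S}(\mathbf x_T)\le K+1-(1-O(\eta))\,4\mu T\le K+1-(1-O(\eta))\big((1+\gamma)K-4\big).$$

The right side is negative by the choice of $G$ and because $K\ge G^7$. This contradiction proves I.

II) Let $0<\delta\le\Delta_p/L$. Apply I with $\epsilon=\delta/(1+\gamma)$, and keep $T$ and $J$ from Step 4. Some $\tau\le T$ has $\delta\sin^2\theta(\mathbf x_\tau)\le r_\tau\le\epsilon$, so $\psi(\mathbf x_\tau)\le\log(2/\gamma)$.

Consider the first round that starts at a time $t_0\ge T$. It lies in an epoch $j\in\{J,J+1\}$, and its ramp ends at a time

$$t_1\le(1+O(1/G))\,T\le\frac{1+O(\gamma)}4K\sqrt{1+1/\delta}. \tag{15}$$

By (14), $a=4^{-j}<\delta$. By (4), (8) and (9),

$$\Psi_{0,4^j}(\mathbf x_{t_0})\le\log(2/\gamma)+1+\log\bar K\le H.$$

Lemma 6(b) with $b=0$ thus covers every $i>p$. From $t_1$ to the end of the round,

$$\sum_{i>p}(1+\delta_i/a)\,z_{t,i}\le e^{-2H}\sum_{i>p}\frac{z_{t_0,i}}{1+\delta_i/a}\le e^{-H}. \tag{16}$$

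If a later opening or round starts with $\sum_{i>p}z_{t,i}\le e^{-H}$, then it starts with $\psi\le1$. Lemma 6(a) therefore applies with $b=0$ and preserves this bound. By induction,

$$\psi(\mathbf x_t)\le\sum_{i>p}z_{t,i}\le e^{-H}\le e^{-K/C_\gamma}\qquad\text{for all }t\ge t_1.$$

Taking $\delta=\Delta_p/L$ proves II.

III) Take $\delta=\Delta/L$ in the proof of II. The time $t_1$ and the scale $j$ depend only on $\gamma$, $K$ and $\delta$. Keep the schedule until $t_1$, and afterwards repeat the shifted block

$$h=\frac1{\delta+d_k+a},\qquad k=M,\dots,2.$$

As long as $z_{t,i}\le z_{t_1,i}$ for all $i>p$, (16) gives $0\le r_t\le a$, and hence $s_t-\delta\in[d_k,d_k+3a]$. Identity (12) with $b=\delta$ and Lemma 4 then show, by induction on $t$, that no $z_{t,i}$ with $i>p$ exceeds its value at the start of the current block.

By (14), $M\sqrt\delta=\Theta(G)$. By Lemma 5, every complete block multiplies each such $z_{t,i}$ by at most

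$$\prod_{k=2}^M\Big(\frac{d_k+5a}{d_k+\delta}\Big)^2\le\exp\Big(-\frac{4M(1-O(\eta))}{\sqrt{1+1/\delta}}\Big).$$

So, for any target $\epsilon\in(0,1]$, we have $\psi(\mathbf x_t)\le\epsilon$ once

$$t\ge t_1+M+\frac{1+O(\gamma)}4\sqrt{1+1/\delta}\,\log\frac1\epsilon.$$

Finally, $M=O(G/\sqrt\delta)=O(\gamma K/\sqrt\delta)$, and (15) completes the proof. □

**Remark.** The level $b$ and the record appear only in the analysis, and the step-sizes never depend on them. The iterate promised in I can be identified, since (2) computes the Rayleigh quotient anyway. If the constant is unimportant, one ramp suffices: by Lemma 6(c), $\mathcal R(j,\lceil K\rceil)$ with the least $j$ such that $2\cdot4^{-j}\le\epsilon$ reaches $r_t\le\epsilon$ at its last iterate, in $O(K/\sqrt\epsilon)$ steps.

#### Proof of Lemma 3

The computation extends the familiar one showing that an under-relaxed Cauchy step decreases a convex quadratic [Raydan and Svaiter, 2002].

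*Proof.* Write $u_i=u^b_{t,i}$, $y_i=1+S(\delta_i-b)$ and $Y=1+S(s_t-b)>1$. Let

$$F=\sum_{\mathrm{high}}u_i/y_i,\qquad \bar y=\sum_{\mathrm{low}}u_iy_i.$$

The low $u_i$ sum to one, so $\bar y\le1$. Since $s_t>r_t$, we have $\sum_iu_i(y_i-Y)\le0$, and therefore $\sum_iu_i(y_i-2Y)\le0$.

By (3), the new weights are proportional to $(Y-y_i)^2u_i$. They satisfy

$$\sum_{\mathrm{high}}\frac{(Y-y_i)^2u_i}{y_i}=Y^2F+\sum_{\mathrm{high}}u_i(y_i-2Y)\le Y^2F+2Y-\bar y.$$

Jensen's inequality gives $\sum_{\mathrm{low}}(Y-y_i)^2u_i\ge(Y-\bar y)^2$. So the new value $F'$ of $F$ obeys

$$F'\le\frac{Y^2F+Y}{(Y-\bar y)^2}+\frac1{Y-\bar y}\le\frac{Y^2F+2Y-1}{(Y-1)^2}.$$

Equivalently, $1+F'\le(1+F)\big(\frac Y{Y-1}\big)^2$. Take logarithms and use $\log\frac Y{Y-1}\le\frac1{Y-1}$. □

#### Proof of Lemma 4

*Proof.* Put $\phi_k=\frac{k\pi}{2M}$ and $y=\sin^2\phi$ with $\phi\in[0,\pi/2]$. Then

$$Q(y):=\prod_{k=1}^M\Big(1-\frac y{d_k}\Big)=\frac{\sin(2M\phi)\cos\phi}{2M\sin\phi}, \tag{17}$$

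because both sides are polynomials of degree $M$ in $y$ with the same zeros and the same value at $0$. If $M>2$, then $M\ge4$ and, for $k<M$,

$$d_{k+1}-d_k=\sin\phi_1\sin\big((2k+1)\phi_1\big)\ge\sin^2\phi_1\ge M^{-2}=4a.$$

Hence $d_k\le\sigma_k\le d_{k+1}$ for $2\le k<M$. Let $\ell\ge2$ be the least index with $\sigma_\ell\ge y$. It exists because $\sigma_M\ge1$.

Suppose $\ell=2$. All factors lie in $[0,1]$, and $\sigma_2\le43a$. Thus $0\le q_2(y)\le1-y/(43a)$, which gives both claims about $q_2$.

Suppose $\ell\ge3$. The modulus of $q_2(y)$ does not decrease if we replace $\sigma_k$ by $d_k$ for $k<\ell$, replace $\sigma_k$ by $d_{k+1}$ for $\ell\le k<M$, and drop the factor $k=M$. Hence

$$|q_2(y)|\le\frac1{y/d_1-1}\cdot\frac{|Q(y)|}{|1-y/d_\ell|},$$

with removable singularities read by continuity. We have

$$d_\ell-y=\sin(\phi_\ell-\phi)\sin(\phi_\ell+\phi),\qquad|\sin2M\phi|\le2M|\sin(\phi_\ell-\phi)|,\qquad\sin(\phi_\ell+\phi)\ge\sin\phi_\ell\cos\phi,$$

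where the middle inequality uses $2M\phi_\ell=\ell\pi$. Since $y>d_{\ell-1}$, (17) yields

$$\frac{|Q(y)|}{|1-y/d_\ell|}\le\frac{\sin\phi_\ell}{\sin\phi}\le\frac{\sin\phi_\ell}{\sin\phi_{\ell-1}}\le\frac\ell{\ell-1}\le\frac32.$$

Also $y/d_1\ge d_2/d_1=4\cos^2\phi_1\ge3$. So $|q_2(y)|\le3/4$, which again gives both claims about $q_2$.

Finally, $|1-y/\sigma_k|\le1$ exactly when $\sigma_k\ge y/2$. As $k$ descends from $M$, all factors of modulus at most one therefore come before the others. Thus $|q_m(y)|\le\max\{1,|q_2(y)|\}=1$. □

#### Proof of Lemma 5

*Proof.* Write $\epsilon=\sinh^2\omega$ with $\omega>0$. Then $\omega\ge\tanh\omega=\sqrt{\epsilon/(1+\epsilon)}$, and so $2M\omega\ge\sqrt2$. Evaluating (17) at $\phi=\mathrm i\omega$ gives

$$Q(-\epsilon)=\frac{\sinh(2M\omega)\cosh\omega}{2U}\ge\frac{e^{2M\omega-1}}{2U}.$$

From $d_k\ge k^2/M^2$ and $a=1/(4M^2)$ we get $1+\epsilon/d_1\le2U^2$ and

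$$\prod_{k=2}^M(1+5a/d_k)\le\exp\Big(\frac54\sum_{k\ge2}k^{-2}\Big)\le e.$$

Hence

$$\prod_{k=2}^M\frac{d_k+\epsilon}{d_k+5a}=\frac{Q(-\epsilon)}{(1+\epsilon/d_1)\prod_{k=2}^M(1+5a/d_k)}\ge\frac{e^{2M\omega-2}}{4U^3}.$$

Take logarithms and use $\log4<2$. □

#### Proof of Lemma 6

*Proof.* We omit the superscript $b$. If (b) holds at time $t$, then $w_{t,i}\le u_{t,i}$ gives

$$r_t\le b+a+\sum_{\delta_i>b+a}(\delta_i-b)u_{t,i}\le b+a+ae^{-2H}\sum_{\mathrm{high}}\frac{u_{t_0,i}}{1+(\delta_i-b)/a}\le b+2a. \tag{18}$$

We first show that it suffices to prove (a) on $[t_0,t_1]$ and (b) at $t_1$. Assume these, and suppose that $r_{t'}\le b+2a$ for $t_1\le t'<t$. The nodes used since $t_1$ satisfy

$$s_{t'}-b=d_k+a+(r_{t'}-b)\in[d_k,d_k+3a].$$

They form complete blocks and at most one partial block. By (7) and Lemma 4, with any unused $\sigma_k$ set to $d_k$, we get $u_{t,i}\le u_{t_1,i}$ for all high $i$. So (a), (b) and (18) hold at time $t$. Induction on $t$ extends all three claims to $t_2$.

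We now use induction on $j$. For $j=0$ the ramp is empty, and (b) is vacuous because $\delta_i\le1$.

Let $j\ge1$. By (4), $\Psi_{b,4^{j-1}}(\mathbf x_{t_0})\le H+2$. Also $r_t\ge b-4a$. So the lemma for $(j-1,H+2)$ applies to the whole of $\mathcal R(j,H)$, and it gives (a) on $[t_0,t_1]$. To prove (b) at $t_1$, put $y=(\delta_i-b)/a>1$.

If $y>4$, part (b) for $j-1$ gives

$$u_{t_1,i}\le e^{-2H-4}(1+y/4)^{-2}u_{t_0,i}\le e^{-2H}(1+y)^{-2}u_{t_0,i}.$$

If $1<y\le4$, part (c) for $j-1$, (7) and Lemma 4 show that each copy of $\mathcal B_{j-1}$ multiplies $u_{t,i}$ by at most $e^{-1/100}$. There are $200(H+2)$ copies, and $e^4>25$. Together with (a), this gives

$$u_{t_1,i}\le e^{-2H-4}u_{t_0,i}\le e^{-2H}(1+y)^{-2}u_{t_0,i}.\qquad\square$$

#### Proof of Lemma 7

*Proof.* Write $\mathbf x_0=\mathbf y/\|\mathbf y\|_2$ with $\mathbf y$ standard Gaussian. Let $y_1=\mathbf v_1^\top\mathbf y$ and $\chi^2=\|\mathbf y\|_2^2-y_1^2$, which are independent. If $\psi(\mathbf x_0)>\log(n/\zeta^2)$, then $|y_1|<\zeta\chi/\sqrt{n-1}$. This event has probability at most $\sqrt{2/\pi}\,\zeta\,\mathbb E\chi/\sqrt{n-1}\le\zeta$. □

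## 4 Synthetic Instances

We report no numerical experiments. Instead we compare Theorem 1 with an explicit family of hard matrices, using the classical Chebyshev alternation argument.

#### Proof of Theorem 2

*Proof.* Let $C$ be the Chebyshev polynomial of degree $T$ transplanted to $[1/\kappa,1]$. Let $\xi_0<\dots<\xi_T$ be the points at which it alternates between $\pm1$. Let $\mathbf B$ be symmetric, with the simple eigenvalue $0$ and with the $\xi_k$ as its other eigenvalues, each of multiplicity at least

$$m=\Big\lfloor\frac{n-1}{T+1}\Big\rfloor\ge\frac n{3T}.$$

Take $\mathbf A=\mathbf I-\mathbf B$, and define $\mathbf y$ and $y_1$ as in Lemma 7.

By Chebyshev's inequality, the squared projection of $\mathbf y$ on the eigenspace of $\xi_k$ is below $m/2$ with probability at most $8/m$. We have $8(T+1)/m\le0.048$ and $\Pr(y_1^2>9)<0.01$. So with probability at least $0.9$, all these squared projections are at least $m/2$ and $y_1^2\le9$.

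For any step-sizes and $t\le T$, we have $\mathbf x_t=P(\mathbf B)\mathbf y$ with $\deg P\le T$. The Lagrange basis polynomials for the $\xi_k$ alternate in sign at $0$. Therefore $|P(0)|\le|C(0)|\max_k|P(\xi_k)|$, and

$$\tan^2\theta(\mathbf x_t)\ge\frac m{18\,C(0)^2}.$$

Finally, with $\sinh\omega=(\kappa-1)^{-1/2}$, we have $|C(0)|=\cosh(2T\omega)\le e^{2T/\sqrt{\kappa-1}}$. □

When $T=n^{o(1)}$, reaching $\psi\le\epsilon\le1$ on these instances thus requires

$$T\ge\Big(\frac14-o(1)\Big)\sqrt{\kappa-1}\,\log\frac n\epsilon.$$

For large $\kappa$ this matches III, and it matches II for fixed $\epsilon$. For I, take $1/\kappa=(1+\gamma)\epsilon<1$. Then $r_t\le\epsilon$ forces $\tan^2\theta(\mathbf x_t)\le1/\gamma$, so the constant in I is also optimal for small $\epsilon$. The proof applies to every vector in the Krylov space of $\mathbf x_0$, and hence to Lanczos as well.

## 5 Conclusion

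With predetermined positive step-sizes, Riemannian gradient descent has the worst-case iteration complexity of Lanczos. The dependence on the inverse gap was quadratic in [Xu *et al.*, 2018] and linear in later work. It is now a square root, and the dimension term has the optimal constant even when the gap is unknown.

The result has three limitations. First, when the gap is unknown, our constant in front of $\log\frac1\epsilon$ is not sharp. Second, $C_\gamma$ is very large, so the constant $\frac14$ is an asymptotic statement. Third, ordering a Chebyshev block from short to long steps amplifies rounding errors, so practical use would need a stable ordering and a corresponding version of Lemma 4. Whether the result extends to top-$k$ eigenspaces is left open.

## References

[Agarwal *et al.*, 2021] N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. In *ICML*, 2021.

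[Alimisis and Vandereycken, 2024] F. Alimisis and B. Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. *J. Optim. Theory Appl.*, 203:920–959, 2024.

[Alimisis *et al.*, 2024] F. Alimisis, S. Vary, and B. Vandereycken. A Nesterov-style accelerated gradient descent algorithm for the symmetric eigenvalue problem. arXiv:2406.18433, 2024.

[Altschuler and Parrilo, 2023] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv:2309.07879, 2023.

[Ding *et al.*, 2020] Q. Ding, K. Zhou, and J. Cheng. Tight convergence rate of gradient descent for eigenvalue computation. In *IJCAI*, pages 3276–3282, 2020.

[Jeong and Hong, 2026] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

[Kuczyński and Woźniakowski, 1992] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 13(4):1094–1122, 1992.

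[Lu *et al.*, 2026] Q. Lu, J. Diakonikolas, and P. Wang. Parameter-free Riemannian gradient methods for computing both extremal eigenvectors. arXiv:2612.34026, 2026.

[Park *et al.*, 2025] J. Park, A. Roy, J. W. Siegel, and A. Bhattacharya. Acceleration via silver step-size on Riemannian manifolds with applications to Wasserstein space. arXiv:2506.06160, 2025.

[Raydan and Svaiter, 2002] M. Raydan and B. F. Svaiter. Relaxed steepest descent and Cauchy-Barzilai-Borwein method. *Comput. Optim. Appl.*, 21:155–167, 2002.

[Rutishauser, 1969] H. Rutishauser. Computational aspects of F. L. Bauer's simultaneous iteration method. *Numer. Math.*, 13:4–13, 1969.

[Simchowitz *et al.*, 2018] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

[Wang *et al.*, 2026] P. Wang, N. Zarifis, and J. Diakonikolas. Efficient optimization on the Euclidean sphere: Riemannian gradient alignment as a unifying principle. arXiv:2609.07723, 2026.

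[Xu and Li, 2021] Z. Xu and P. Li. A comprehensively tight analysis of gradient descent for PCA. In *NeurIPS*, 2021.

[Xu *et al.*, 2018] Z. Xu, X. Cao, and X. Gao. Convergence analysis of gradient descent for eigenvector computation. In *IJCAI*, 2018.

[Young, 1953] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 32:243–255, 1953.
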